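# A Gauss–Newton-like method with a sharp convergence ellipsoid for equations with Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F:\mathbb R^n\to\mathbb R^m$ have a Jacobian with known Lipschitz constant $\gamma$, and let $x_*$ be a zero at which the Jacobian has singular values $\sigma_1\ge\dots\ge\sigma_n>0$. With these data, the convergence theorems for the Gauss–Newton method and for its rank-one revision by Wang and Wang cover a ball of radius at most $2\sigma_n/(3\gamma)$. We give a Gauss–Newton-like method that converges q-quadratically to $x_*$ from the whole open ellipsoid with semi-axes $\sigma_1/\gamma,\dots,\sigma_n/\gamma$. No method has a larger guaranteed domain that is determined by $\gamma$ and the Jacobian at $x_*$ in an orthogonally invariant way. If the starting point lies in the ellipsoid shrunk by a factor $\theta<1$, the relative error after $N$ evaluations is at most $C(\theta,p)p^N$ for every $p>1-\sqrt{(1-\theta)/(1+\theta)}$. No deterministic method satisfies such a bound in all dimensions with $p$ below this threshold.

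**Key words:** Gauss–Newton method, nonlinear equations, domain of convergence, source condition, evaluation complexity

## 1. Introduction

The problem studied here is

$$F(x)=0,\tag{1.1}$$

where $F$ maps a convex set $D\subset\mathbb R^n$ into $\mathbb R^m$, has a zero $x_*$, and has a Jacobian $J$ with Lipschitz constant $\gamma>0$. Norms are Euclidean for vectors and spectral for matrices. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $J_*=J(x_*)$. One *evaluation* means computing $F$ and $J$ at one point.

Suppose that $J_*$ has singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Wang and Wang [16] studied the iteration

$$x_{k+1}=x_k-\left(J_k^{\rm T}J_k+J_k^{\rm T}F_ka_k^{\rm T}\right)^{-1}J_k^{\rm T}F_k,\tag{1.2}$$

with $a_k$ obtained by rational interpolation. Their Theorem 3.4 gives q-quadratic convergence from a ball about $x_*$, and the radius in its proof is at most $\sigma_n^2/(2\gamma\sigma_1)$. The choice $a_k=0$ is the Gauss–Newton method. Its sharp radius is $2\sigma_n/(3\gamma)$; see [14] for square systems and [9] for overdetermined ones. In [1] the ball was enlarged by using an additional majorant centred at $x_*$. The subgradient methods of [6], applied to $\|F\|$, converge linearly from a ball whose radius is also of order $\sigma_n/\gamma$. In all these results, one small singular value restricts the starting point in every direction.

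A different set appears in the theory of ill-posed problems:

$$\mathcal E=\{x_*+J_*^{\rm T}w:\ \gamma\|w\|<1\}.\tag{1.3}$$

When $J_*$ has full column rank, $\mathcal E$ is the open ellipsoid with semi-axes $\sigma_i/\gamma$ along the right singular vectors. The condition $x_0\in\mathcal E$ is the source condition used in [8] to estimate global minimizers of the Tikhonov functional. The iteratively regularized Gauss–Newton method [2] and the gradient scheme of [13] were analyzed under the stronger requirement that $\gamma\|w\|$ be sufficiently small. The global evaluation complexity of Gauss–Newton methods, in particular under uniform nondegeneracy, was recently studied in [17]. In our setting $J$ may lose rank inside $\mathcal E$.

We improve the convergence theorem of [16] by changing the iteration. The new method takes $\gamma$ as an input and converges to $x_*$ from every $x_0\in\mathcal E$, provided that $D$ contains the closed ball about $x_*$ through $x_0$. The convergence is q-quadratic when $J_*$ has full column rank. No orthogonally invariant guarantee based on $\gamma$ and $J_*$ can include a point outside $\mathcal E$. For starting points with $\gamma\|w\|\le\theta<1$, we also determine the best dimension-independent linear rate per evaluation for deterministic methods. It is

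$$q(\theta)=1-\sqrt{\frac{1-\theta}{1+\theta}},\tag{1.4}$$

in the sense that the method achieves every larger rate, without knowing $\theta$, and no smaller rate is possible.

Several ingredients are borrowed. Anchoring the iteration at $x_0$ comes from [2]. The model with an unsquared residual is Nesterov's [12], and the exactness of such a penalty under a source condition was observed for linear problems in [4]. The inner iteration is the triple momentum method [15]. The lower bound adapts a construction of Drori and Taylor [7] and the resisting oracle of [10]. If $\theta$ is known, the problem can also be put in the minimax form of [11, Section 2.3], whose standard estimate gives the rate $\sqrt{q(\theta)}$. To reach $q(\theta)$, we show that the relevant part of the unknown vector $w$ can be estimated in all but a vanishing fraction of the iterations.

Section 2 describes the method and Section 3 proves its convergence. Section 4 gives the examples that establish sharpness. Sections 5 and 6 discuss the results and their limits.

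## 2. Description of the method

We take $D$ to be closed. This loses nothing, because a map with Lipschitz Jacobian on an open convex set extends, with its Jacobian, to the closure.

Consider the function

$$\Phi(y)=\|F(y)\|+\frac\gamma2\|y-x_0\|^2$$

and, for $x\in D$, its model

$$M_x(y)=\|F(x)+J(x)(y-x)\|+\frac\gamma2\|y-x\|^2+\frac\gamma2\|y-x_0\|^2 .$$

The model is strongly convex, so we may define

$$T(x)=\operatorname*{argmin}_{y\in D}M_x(y),\qquad \rho(x)=\|T(x)-x\|.\tag{2.1}$$

Both are computed from one evaluation at $x$. If $D=\mathbb R^n$, the step $s=T(x)-x$ satisfies the regularized Gauss–Newton equation

$$\left(J^{\rm T}J+2\gamma t I\right)s=-J^{\rm T}F-\gamma t(x-x_0),\qquad t=\|F+Js\|,$$

with $F$ and $J$ taken at $x$. The map $T$ will guarantee convergence, and $\rho$ will measure the error.

To accelerate it, observe that if $x_0-x_*=J_*^{\rm T}w$, then $x_*$ is a stationary point of $\frac12\|y-x_0\|^2+w^{\rm T}F(y)$. This function is smooth, and it is strongly convex when $\gamma\|w\|<1$. We estimate $w$ from the large singular values of $J_k$ and take a Gauss–Newton step in the corresponding directions. In the remaining directions we minimize the estimated function.

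For that minimization, let $0<\vartheta<1$ and $q=q(\vartheta)$. For a differentiable function $f$, put

$$y^+=y-\frac{\nabla f(y)}{1+\vartheta},\qquad y^{++}=y-\frac{\nabla f(y)}{1-\vartheta}.$$

The triple momentum method, started at $z_0=y_0$, is

$$y_i=\frac{q\,y_{i-1}^++2(1-q)z_{i-1}}{2-q},\qquad z_i=q\,z_{i-1}+(1-q)\,y_i^{++},\qquad i=1,2,\dots\tag{2.2}$$

**Algorithm 2.1** (Anchored Gauss–Newton-like method)

**Step 0.** Given $x_0\in D$ and $\gamma$, set $k=0$.

**Step 1.** Compute $T(x_k)$ and $\rho_k=\rho(x_k)$. Stop if $\rho_k=0$. Put $K_k=4(k+1)^{1/5}$.

**Step 2.** Replace by zero the singular values of $J_k$ that are smaller than $\gamma K_k\rho_k$, and let $A_k$ be the pseudoinverse of the resulting matrix. Put

$$Q_k=I-A_kJ_k,\quad \bar x_k=x_k-A_kF_k,\quad w_k=A_k^{\rm T}(x_0-x_k),\quad \vartheta_k=\gamma\|w_k\|+1/K_k .$$

**Step 3.** Form a trial point $\hat x_k$ as follows.

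- If $Q_k=0$, take $\hat x_k=\bar x_k$.
- If $Q_k\ne0$ and $\vartheta_k\le1-1/K_k$, apply (2.2), with $\vartheta=\vartheta_k$ and $y_0=\bar x_k$, to
$$f_k(y)=\tfrac12\|y-x_0\|^2+w_k^{\rm T}F(y)$$
on the affine space $\mathcal A_k=\bar x_k+\operatorname{range}Q_k$. The gradient in this space is $Q_k(y-x_0+J(y)^{\rm T}w_k)$. Take $\hat x_k=z_{B_k}$, where $B_k=\lceil\ln K_k/\ln(1/q(\vartheta_k))\rceil$.
- In the remaining case, or if some $y_i$ or $\hat x_k$ falls outside $D$, there is no trial point.

**Step 4.** If there is a trial point and $\rho(\hat x_k)\le\frac12\min_{i\le k}\rho_i$, set $x_{k+1}=\hat x_k$. Otherwise set $x_{k+1}=T(x_k)$.

**Step 5.** Increase $k$ by one and return to Step 1.

The evaluation at an accepted trial point is reused in the next iteration. When $Q_k=0$, the trial point is the classical Gauss–Newton iterate.

## 3. Convergence analysis

**Assumption 3.1**

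1. *$D$ is closed and convex, $F$ is differentiable on $D$, and $\|J(x)-J(y)\|\le\gamma\|x-y\|$ for all $x,y\in D$.*
2. *$F(x_*)=0$, and $D$ contains the closed ball about $x_*$ of radius $R=\|x_0-x_*\|$.*
3. *$x_0-x_*=J_*^{\rm T}w_*$ for some $w_*$ with $\gamma\|w_*\|\le\theta$, where $0<\theta<1$.*

Replacing $F$ by $F/\gamma$ and $\gamma$ by $1$ does not change the iterates. We therefore take $\gamma=1$ in the lemmas and in the proof of Theorem 3.6. Assumption 3.1 is in force in Lemmas 3.2, 3.3 and 3.5. In these lemmas and in that proof, constants in $O(\cdot)$ depend only on $\theta$. We write $\varepsilon_k=\|x_k-x_*\|$ and use the standard estimate

$$\|F(y)-F(x)-J(x)(y-x)\|\le\tfrac12\|y-x\|^2,\qquad x,y\in D.\tag{3.1}$$

**Lemma 3.2** *For every $x\in D$,*

$$(1-\theta)\|F(T(x))\|+\frac{3-\theta}{2}\|T(x)-x_*\|^2\le\|x-x_*\|^2.\tag{3.2}$$

*In particular, with $\lambda=\sqrt{2/(3-\theta)}<1$,*

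$$\|T(x)-x_*\|\le\lambda\|x-x_*\|,\qquad(1-\lambda)\|x-x_*\|\le\rho(x)\le2\|x-x_*\|.\tag{3.3}$$

**Proof** Let $y\in D$ and $h=y-x_*$. By (3.1), $\|J_*h\|\le\|F(y)\|+\frac12\|h\|^2$. Hence

$$\Phi(y)-\Phi(x_*)=\|F(y)\|+\tfrac12\|h\|^2-w_*^{\rm T}J_*h\ge(1-\theta)\left(\|F(y)\|+\tfrac12\|h\|^2\right).$$

Again by (3.1), $\Phi(y)\le M_x(y)\le\Phi(y)+\|y-x\|^2$. Since $M_x$ is strongly convex with modulus $2$,

$$\Phi(T(x))+\|T(x)-x_*\|^2\le M_x(x_*)\le\Phi(x_*)+\|x-x_*\|^2.$$

Taking $y=T(x)$ in the first display gives (3.2). The bounds on $\rho$ follow from the triangle inequality. □

Thus the algorithm stops only at $x_*$. Put $\rho_k^{\min}=\min_{i\le k}\rho_i$.

**Lemma 3.3** *We have $(1-\lambda)\varepsilon_k\le\rho_k^{\min}$ for all $k$. Moreover, there are $C_1\ge1$ and $\lambda_1\in(0,1)$, depending only on $\theta$, such that*

$$\varepsilon_j\le C_1\lambda_1^{\,j-k}\varepsilon_k\qquad(j\ge k).\tag{3.4}$$

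**Proof** The first claim holds for $k=0$ by (3.3). If a trial point is accepted, then $\rho^{\min}_{k+1}=\rho_{k+1}$, and (3.3) applies again. Otherwise $\varepsilon_{k+1}\le\varepsilon_k$ and $(1-\lambda)\varepsilon_{k+1}\le\rho_{k+1}$. This proves the first claim by induction.

Choose an integer $l\ge1$ with $4\lambda^l\le1-\lambda$. If a trial point is accepted in one of the iterations $k,\dots,k+l-1$, then $\rho^{\min}_{k+l}\le\rho_k^{\min}/2$. If none is accepted, then $\rho_{k+l}\le2\lambda^l\varepsilon_k\le\rho_k^{\min}/2$. Consequently

$$(1-\lambda)\varepsilon_j\le\rho_j^{\min}\le2^{-\lfloor(j-k)/l\rfloor}\cdot2\varepsilon_k,$$

which gives (3.4). □

The next lemma is a local form of the result of [15]. We include a proof, following the potential function argument in [5], because $F$ need not be defined everywhere.

**Lemma 3.4** *Let $0<\vartheta<1$, $q=q(\vartheta)$ and $r=\|y_0-y_*\|/(1-q)$. Let $f$ be differentiable on the closed ball of radius $2r$ about $y_*$ in a Euclidean space. Suppose that $\nabla f(y_*)=0$ and that $\nabla f(y)-y$ is $\vartheta$-Lipschitz on this ball. Then (2.2) satisfies $\|y_i-y_*\|\le r$ and $\|z_i-y_*\|\le q^ir$ for all $i$.*

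**Proof** Take $y_*=0$ and $f(0)=0$. Put $L=1+\vartheta$, $\mu=1-\vartheta$, $\nu=L\mu/(L-\mu)$ and $s=1-q$, so that $s^2=\mu/L$. From $\|\nabla f(y)-y\|\le\vartheta\|y\|$ we get

$$L\|y^+\|\le2\vartheta\|y\|,\qquad\mu\|y^{++}\|\le2\vartheta\|y\|.\tag{3.5}$$

In particular $\|y^+\|\le\|y\|$.

Let $\|y\|,\|\tilde y\|\le r$. By (3.5), the point $\zeta=(L\tilde y^+-\mu y^{++})/(L-\mu)$ has norm at most $2r$. Strong convexity and smoothness give

$$f(y)-\frac{\|\nabla f(y)\|^2}{2\mu}+\frac\mu2\|\zeta-y^{++}\|^2\le f(\zeta)\le f(\tilde y)-\frac{\|\nabla f(\tilde y)\|^2}{2L}+\frac L2\|\zeta-\tilde y^+\|^2 .$$

Here $\mu\|\zeta-y^{++}\|^2-L\|\zeta-\tilde y^+\|^2=\nu\|\tilde y^+-y^{++}\|^2$ and $\nabla f(y)=\nu(y^+-y^{++})$. In terms of

$$\chi(y)=\frac1\nu\left(f(y)-\frac{\|\nabla f(y)\|^2}{2L}\right)-\frac12\|y^+\|^2,$$

the inequality therefore reads

$$\chi(y)-\chi(\tilde y)\le\langle y^{++},\tilde y^+-y^+\rangle.\tag{3.6}$$

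Setting one of the two points equal to $0$ shows that $0\le\chi(y)\le-\langle y^{++},y^+\rangle$.

Put $V_i=\chi(y_i)+\|z_i\|^2$. By (3.5), $V_0\le(2\vartheta/\mu+1)\|y_0\|^2=r^2$. Suppose that $\|y_{i-1}\|\le r$ and $V_{i-1}\le r^2$. Then $\|y_i\|\le r$, since $y_i$ is a convex combination of $y_{i-1}^+$ and $z_{i-1}$. The identity $y^+-s^2y^{++}=q(2-q)y$ and (2.2) give

$$y_i^+-q^2y_{i-1}^+=s^2y_i^{++}+2qs\,z_{i-1}.$$

Apply (3.6) with $y=y_i$, giving weight $q^2$ to $\tilde y=y_{i-1}$ and weight $1-q^2$ to $\tilde y=0$. The result is

$$\chi(y_i)-q^2\chi(y_{i-1})\le-\langle y_i^{++},\,s^2y_i^{++}+2qs\,z_{i-1}\rangle=q^2\|z_{i-1}\|^2-\|z_i\|^2 .$$

Thus $V_i\le q^2V_{i-1}$, and the lemma follows by induction. □

For an iteration $k$ with $\varepsilon_k>0$, split $w_*$ orthogonally as

$$w_*=w^{\rm hi}_k+w^{\rm mid}_k+w^{\rm lo}_k$$

along the eigenspaces of $(J_*J_*^{\rm T})^{1/2}$. The three parts correspond to eigenvalues above, inside and below the interval $[\varepsilon_k/K_k,\ K_k^3\varepsilon_k]$. Call the iteration *good* if $\|w_k^{\rm mid}\|\le K_k^{-2}$. This splitting is used only in the analysis.

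**Lemma 3.5** *In every iteration, $\vartheta_k\le\theta+O(1/K_k)$. There is $k_0$, depending only on $\theta$, such that in every good iteration $k\ge k_0$ a trial point is accepted and $\varepsilon_{k+1}=O(\varepsilon_k/K_k)$.*

**Proof** We drop the index $k$, except on $x_k$ and $w_k$. Put $e=x_k-x_*$, $E=J-J_*$ and $P=JA$. Then $\|E\|\le\varepsilon$, the matrices $P$ and $Q$ are orthogonal projectors, $PJQ=0$, and $Pw_k=w_k$. The truncation rule and (3.3) give

$$\|A\|=O\!\left(\frac1{K\varepsilon}\right),\qquad\|(I-P)J_*\|=O(K\varepsilon),\qquad\|QJ_*^{\rm T}P\|\le\varepsilon.\tag{3.7}$$

Since $x_0-x_k=J^{\rm T}w_*-E^{\rm T}w_*-e$ and $A^{\rm T}J^{\rm T}=P$, we have

$$\|w_k-Pw_*\|=O(1/K).\tag{3.8}$$

This proves the bound on $\vartheta_k$.

Now let the iteration be good. We claim that

$$\|QJ_*^{\rm T}(w_k-w_*)\|=O(\varepsilon/K).\tag{3.9}$$

Write

$$w_k-w_*=(w_k-Pw_*)+Pw^{\rm lo}-(I-P)(w^{\rm hi}+w^{\rm mid})-w^{\rm lo}.$$

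The first two terms lie in the range of $P$. The first has norm $O(1/K)$ by (3.8). So does the second, because

$$\|Pw^{\rm lo}\|=\|A^{\rm T}(J_*+E)^{\rm T}w^{\rm lo}\|\le2\varepsilon\|A\|.$$

By the last bound in (3.7), these two terms contribute $O(\varepsilon/K)$ to (3.9).

Next, $w^{\rm hi}=J_*z$ for some $z$ with $\|z\|\le1/(K^3\varepsilon)$. The middle bound in (3.7) gives $\|(I-P)w^{\rm hi}\|=O(K^{-2})$. As the iteration is good, the third term has norm $O(K^{-2})$. By the same bound, it contributes $O(\varepsilon/K)$. Finally, $\|J_*^{\rm T}w^{\rm lo}\|\le\varepsilon/K$. This proves (3.9).

The orthogonal projection of $x_*$ onto $\mathcal A$ is $x'=x_*+A(Je-F(x_k))$. By (3.1) and (3.7),

$$\|x'-x_*\|=O(\varepsilon/K),\qquad\|\bar x-x'\|=\|Qe\|\le\varepsilon.$$

If $Q=0$, then $\hat x=x'$, and so $\|\hat x-x_*\|=O(\varepsilon/K)$.

Suppose that $Q\ne0$. By (3.4), $\varepsilon/R$ tends to zero at a rate depending only on $\theta$. For sufficiently large $k_0$, the ball of radius $R/2$ about $x'$ therefore lies in $D$. We may also assume that $\vartheta_k\le(1+\theta)/2\le1-1/K$.

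The function $f_k$ is then strongly convex with modulus at least $(1-\theta)/2$. By (3.9), its gradient in $\mathcal A$ at $x'$ is

$$QJ_*^{\rm T}(w_k-w_*)+O(\|x'-x_*\|)=O(\varepsilon/K).$$

Its minimizer $y_*$ over the part of that ball lying in $\mathcal A$ thus satisfies $\|y_*-x'\|=O(\varepsilon/K)$. After increasing $k_0$, the point $y_*$ is interior, hence stationary, and Lemma 3.4 applies in $\mathcal A$ with $r=O(\varepsilon)$. All inner points lie in $D$. Since $q(\vartheta_k)^{B_k}\le1/K$, we again obtain $\|\hat x-x_*\|=O(\varepsilon/K)$.

In both cases, for sufficiently large $k_0$, we have $\hat x\in D$ and

$$\rho(\hat x)\le2\|\hat x-x_*\|\le\tfrac12(1-\lambda)\varepsilon\le\tfrac12\rho_k^{\min}.$$

So the trial point is accepted. □

We can now prove the main result.

**Theorem 3.6** *Let Assumption 3.1 hold, and let $q(\theta)<p<1$. There is a constant $C$, depending only on $\theta$ and $p$, with the following properties.*

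*(i) Algorithm 2.1 is well defined and either stops at $x_*$ or converges to $x_*$. If $x_k$ is its latest iterate after $N$ evaluations, then*

$$\|x_k-x_*\|\le Cp^N\|x_0-x_*\|.\tag{3.10}$$

*(ii) Suppose also that $J_*$ has full column rank, and put $\kappa=\max\{1,\gamma\|x_0-x_*\|/\sigma_n\}$. After at most $\ln\kappa/\ln(1/p)+C$ evaluations, the error is at most $\sigma_n/(2\gamma)$. From then on, each iteration is a Gauss–Newton step, costs one evaluation, and satisfies*

$$\|x_{k+1}-x_*\|\le\frac{\gamma}{\sigma_n}\|x_k-x_*\|^2.\tag{3.11}$$

**Proof** All iterates lie in $D$, and convergence follows from Lemma 3.3. Let $N_k$ be the number of evaluations made before iteration $k$ begins. Fix $j$ with $\varepsilon_j>0$, and put $\Lambda_j=\sum_{k<j}\ln K_k$.

We first count the iterations $k<j$ that are not good. An eigenvalue $\sigma$ of $(J_*J_*^{\rm T})^{1/2}$ can contribute to $w_k^{\rm mid}$ only if

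$$\sigma/K_j^3\le\varepsilon_k\le\sigma K_j.$$

By (3.4), any two such indices differ by $O(\ln K_j)$. Summing over the orthogonal eigenspaces gives

$$\sum_{k<j}\|w_k^{\rm mid}\|^2=O(\ln K_j).$$

An iteration that is not good contributes more than $K_j^{-4}$ to this sum. There are therefore $O(K_j^4\ln K_j)$ such iterations.

Every iteration satisfies $\varepsilon_{k+1}\le C_1\varepsilon_k$. Since $K_j^4\ln^2K_j=O(j+1)$, Lemma 3.5 yields

$$\ln\frac{R}{K_j\varepsilon_j}\ge\Lambda_j-O(j+1).\tag{3.12}$$

Next we count evaluations. Iteration $k$ uses at most $B_k+3$ of them, and at most two if (2.2) is not run. The function $1/\ln(1/q(\cdot))$ is increasing on $(0,1)$ and Lipschitz near $\theta$. The bound on $\vartheta_k$ in Lemma 3.5 therefore gives

$$B_k\le\frac{\ln K_k}{\ln(1/q(\theta))}+O(1)$$

for all $k$ beyond a threshold depending only on $\theta$. For the earlier indices, the test $\vartheta_k\le1-1/K_k$ gives $B_k=O(1)$. Hence

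$$N_{j+1}\ln(1/q(\theta))\le\Lambda_j+O(j+1).\tag{3.13}$$

Now $\ln(1/p)<\ln(1/q(\theta))$ and $\Lambda_j/j\to\infty$. So (3.12) and (3.13) imply

$$K_j\varepsilon_j\le C_2\,p^{N_{j+1}}R\tag{3.14}$$

with $C_2=C_2(\theta,p)$. If $x_j$ is the latest iterate after $N$ evaluations, then $N\le N_{j+1}$. This proves (i).

For (ii), put $c=\min\{1/C_1,(1-\lambda)/4\}$, and suppose that

$$K_k\varepsilon_k\le c\,\sigma_n.\tag{3.15}$$

If $\varepsilon_k=0$, the algorithm stops. Otherwise the smallest singular value of $J_k$ is at least $\sigma_n/2\ge2K_k\varepsilon_k\ge K_k\rho_k$. Thus $Q_k=0$, and (3.1) gives

$$\|\bar x_k-x_*\|=\|A_k(J_k(x_k-x_*)-F_k)\|\le\varepsilon_k^2/\sigma_n\le c\,\varepsilon_k\le R.$$

So $\bar x_k\in D$ and $\rho(\bar x_k)\le2c\varepsilon_k\le\rho_k^{\min}/2$. The Gauss–Newton point is accepted, and (3.11) holds. Since $K_{k+1}\le2K_k$, condition (3.15) persists.

By (3.4), there is a first index $k$ satisfying (3.15). If $k\ge1$, then (3.14) gives

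$$c\,\sigma_n<K_{k-1}\varepsilon_{k-1}\le C_2p^{N_k}R.$$

This is the required bound on $N_k$. □

**Corollary 3.7** *Under the hypotheses of Theorem 3.6(ii), the iterates converge q-quadratically. For $0<\delta\le\sigma_n/(4\gamma)$, an error of at most $\delta$ is reached within*

$$\frac{\ln\kappa}{\ln(1/p)}+\log_2\log_2\frac{\sigma_n}{\gamma\delta}+C(\theta,p)$$

*evaluations. Moreover, $\kappa\le\sigma_1/\sigma_n$.*

**Proof** In the final phase, $\gamma\varepsilon_k/\sigma_n$ starts at or below $1/2$, and by (3.11) each value is at most the square of the preceding one. The last claim follows from $\gamma R\le\theta\sigma_1$. □

Wang and Wang ask how best to choose $a_k$ in (1.2). For square systems, a choice that uses $\gamma$ already covers the largest ball contained in $\mathcal E$. It produces a damping factor of a classical type; compare [3].

**Proposition 3.8** *Let $m=n$, let $J_*$ be invertible, and let parts 1 and 2 of Assumption 3.1 hold with $R<\sigma_n/\gamma$. While $F_k\neq0$, choose*

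$$a_k=\gamma\|J_k^{-1}\|\,d_k/\|d_k\|,\qquad d_k=J_k^{-1}F_k.$$

*Then (1.2) is well defined and either terminates at $x_*$ or converges to it q-quadratically.*

**Proof** Let $e=x_k-x_*$ with $0<\|e\|\le R$. Then $J_k$ is invertible. Put $d=d_k$ and $\omega=\gamma\|J_k^{-1}\|\le\gamma/(\sigma_n-\gamma R)$. The step in (1.2) is $-td$, where $t=1/(1+\omega\|d\|)$.

The matrix $\bar J=\int_0^1J(x_*+\tau e)\,d\tau$ satisfies $F_k=\bar Je$ and lies within $\gamma R/2$ of both $J_*$ and $J_k$. Since $e-d=\bar J^{-1}(J_k-\bar J)d$, we get $\|e-d\|\le\eta\|d\|$, where $\eta=\gamma R/(2\sigma_n-\gamma R)<1$. Hence $\|d\|\ge\|e\|/2$ and

$$2\langle e,d\rangle\ge\|e\|^2+(1-\eta^2)\|d\|^2.$$

Taylor's estimate gives $\|d-e\|\le\omega\|e\|^2/2$. As $u\mapsto u^2/(1+\omega u)$ is increasing, this implies $t\|d\|^2\le\|e\|^2$. Therefore

$$\|e-td\|^2\le\|e\|^2-t(1-\eta^2)\|d\|^2.$$

The factor $t$ is bounded away from zero, so the errors decrease geometrically. Finally, $\|e-td\|\le\|e-d\|+\omega\|d\|^2$, which is at most a fixed multiple of $\|e\|^2$. □

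## 4. Worst-case examples

We first show that the domain $\mathcal E$ cannot be enlarged. Fix $\gamma$, $m$ and $n$. A *guaranteed domain* of a method is a rule that assigns to each $m\times n$ matrix $J_*$ a set $\Omega(J_*)\subset\mathbb R^n$, with two properties:

- $\Omega(J_*U)=U^{\rm T}\Omega(J_*)$ for every orthogonal matrix $U$.
- For every $F$ with $\gamma$-Lipschitz Jacobian on $\mathbb R^n$ and every zero $x_*$ of $F$, the method converges to $x_*$ whenever $x_0-x_*\in\Omega(J(x_*))$.

The first property says that the guarantee does not depend on the choice of orthonormal coordinates. Balls whose radius depends on $\gamma$ and the singular values have this property, as does $\mathcal E-x_*$.

**Theorem 4.1** *Every guaranteed domain of every method satisfies $x_*+\Omega(J_*)\subset\mathcal E$.*

**Proof** Let $x_0\notin\mathcal E$. We construct an admissible $F$ with $F(x_*)=0$ and $J(x_*)=J_*$, a second zero $x'$, and a reflection $U$ such that

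$$J(x')=J_*U,\qquad x_0-x'=U^{\rm T}(x_0-x_*).\tag{4.1}$$

If $x_0-x_*$ belonged to $\Omega(J_*)$, the method would then have to converge to both zeros.

Write $x_0-x_*=J_*^{\rm T}w+v$, with $w\in\operatorname{range}J_*$ and $J_*v=0$. If $v\ne0$, take $F(x)=J_*(x-x_*)$, $x'=x_*+2v$ and $U=I-2vv^{\rm T}/\|v\|^2$.

If $v=0$, then $\gamma\|w\|\ge1$. Choose $z$ with $J_*z=w$, and put

$$F(x)=J_*(x-x_*)-\frac{\|x-x_*\|^2}{2\|w\|^2}\,w,\qquad x'=x_*+\frac{2\|w\|^2}{\|z\|^2}\,z,\qquad U=I-\frac{2zz^{\rm T}}{\|z\|^2}.$$

The Jacobian has Lipschitz constant $1/\|w\|\le\gamma$. Substitution gives $F(x')=0$, $J(x')=J_*U$ and $x_0-x'=J(x')^{\rm T}w$. This proves (4.1). □

We turn to the rate. A *deterministic method* chooses each evaluation point, and its output, as an arbitrary function of the earlier answers. It may know all the constants of the problem.

**Theorem 4.2** *Let $0<\theta<1$ and $0<p<q(\theta)$. There is $c=c(\theta,p)\in(0,1)$ such that the following holds for every $N\ge1$, every $n\ge2N+2$ and every deterministic method.*

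*There is a map $F:\mathbb R^n\to\mathbb R^{n+2}$ satisfying Assumption 3.1 with $D=\mathbb R^n$, $\gamma=1$, $x_0=0$ and $\|x_*\|=1$. Its only zero is $x_*$, and $J_*$ has full column rank with $\sigma_n=cp^N$. The output of the method after $N$ evaluations is at distance at least $p^N$ from $x_*$.*

**Proof** Choose $\vartheta\in(0,\theta)$ with $q(\vartheta)=p$. Put $b=1/(1-p)$ and $\tau=(1-\vartheta)/(2\vartheta)$. Then $1+\tau=\tau b^2$ and $b(b-1)=b^2p$.

*A scalar function.* Let $v_1,\dots,v_{N+1}$ be orthonormal vectors, to be chosen later. Put

$$\xi_i=\sqrt{1-p^2}\,p^{i-1}\quad(1\le i\le N),\qquad\xi_{N+1}=p^N,\qquad x_*=\sum_{i=1}^{N+1}\xi_iv_i.$$

Thus $\sum_{i>j}\xi_i^2=p^{2j}$ for $0\le j\le N$. For $0\le j<N$, define

$$g_j=\sum_{i\le j}\xi_iv_i+b\,\xi_{j+1}v_{j+1},\qquad\beta_j=b(b-1)p^{2j}.$$

Set $g_N=x_*$ and $\beta_N=0$. For a probability vector $\alpha=(\alpha_0,\dots,\alpha_N)$, write $g_\alpha=\sum\alpha_jg_j$ and $\beta_\alpha=\sum\alpha_j\beta_j$. Following the idea of [7], let

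$$\psi(x)=\max_\alpha\left\{-\langle g_\alpha,x\rangle+\tau\beta_\alpha-\frac\tau2\|g_\alpha\|^2\right\}.\tag{4.2}$$

This is the conjugate, evaluated at $-x$, of a $\tau$-strongly convex function. So $\psi$ is convex, its gradient is $1/\tau$-Lipschitz, and $\nabla\psi(x)=-g_\alpha$ for any maximizer $\alpha$.

At $x=x_*$, the derivative of the objective in (4.2) from the vertex $N$ toward a vertex $j<N$ is

$$\tau\beta_j-(1+\tau)\langle g_j-x_*,x_*\rangle.$$

It vanishes, because $\langle g_j-x_*,x_*\rangle=b\xi_{j+1}^2-p^{2j}=p^{2j+1}$. The objective is concave, so the vertex $N$ is a maximizer. Hence

$$\nabla\psi(x_*)=-x_*,\qquad\psi(x_*)=-1-\tau/2.\tag{4.3}$$

Now let $j<N$, and let $x$ be orthogonal to $v_{j+1},\dots,v_{N+1}$. Given $\alpha$, move the mass $t=\sum_{l>j}\alpha_l$ to the index $j$. The components of $g_\alpha$ along $v_1,\dots,v_j$ do not change, so neither does $\langle g_\alpha,x\rangle$. The component along $v_{j+1}$ increases by $(b-1)t\xi_{j+1}$, to a value of at most $b\xi_{j+1}$. The later components become zero.

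It follows that $\frac12\|g_\alpha\|^2$ increases by at most $b(b-1)t\xi_{j+1}^2$, while $\beta_\alpha$ increases by at least that amount. So some maximizer is supported on $\{0,\dots,j\}$. In particular, $\psi(x)$ and $\nabla\psi(x)$ are determined by $x$ and $v_1,\dots,v_{j+1}$.

*The system.* Put

$$\varphi(x)=(1-\vartheta)\bigl(\psi(x)+1+\tau/2\bigr)-\frac\vartheta2\bigl(\|x\|^2-1\bigr).$$

The function $(1-\vartheta)\psi$ is convex with $2\vartheta$-Lipschitz gradient, so $\nabla\varphi$ is $\vartheta$-Lipschitz. By (4.3), $\varphi(x_*)=0$ and $\nabla\varphi(x_*)=-x_*$.

Let $u(h)=\max\{0,1-\|h\|^2\}^3$ and $G(h)=(u(h)h,\ 1-u(h))\in\mathbb R^{n+1}$. The map $G$ vanishes only at $0$, and $G'(0)h=(h,0)$. For $\|h\|\ge1$ it equals $(0,1)$ and has zero derivative. Its Jacobian has an absolute Lipschitz constant $C_0\ge1$. With $r=p^N$ and $c=(1-\vartheta/\theta)/C_0$, define

$$F(x)=\left(\frac{\varphi(x)}\theta,\ \ c\,r^2G\!\left(\frac{x-x_*}r\right)\right).$$

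The Jacobian of $F$ is $1$-Lipschitz, the only zero is $x_*$, and $\sigma_n=cr$. Also $x_0-x_*=J_*^{\rm T}w_*$ for $w_*=(\theta,0,\dots,0)^{\rm T}$.

*Choice of the vectors.* Denote the evaluation points by $y_0,\dots,y_{N-1}$ and the output by $y_N$. Once the method has chosen $y_j$, choose $v_{j+1}$ orthogonal to $y_0,\dots,y_j$ and to $v_1,\dots,v_j$. This is possible because $n\ge2N+2$.

Each $y_j$ is then orthogonal to $v_{j+1},\dots,v_{N+1}$, so $\|y_j-x_*\|\ge\xi_{N+1}=r$. For $j<N$, it follows that $F(y_j)$ and $J(y_j)$ depend only on the vectors already chosen. The answers can therefore be given in order, and they agree with the final map $F$. The case $j=N$ of the distance bound proves the theorem. □

## 5. Results and discussion

1. For $J_*$ of full column rank, Theorem 3.6 replaces the ball of [16] by the ellipsoid $\mathcal E$. The longest semi-axis of $\mathcal E$ is $\frac32\sigma_1/\sigma_n$ times the sharp Gauss–Newton radius. The quadratic error constant in the final phase is $\gamma/\sigma_n$, whereas the constant in [16] is at least $2\gamma\sigma_1/\sigma_n^2$. Second derivatives are not assumed to exist.

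2. By Theorem 4.1, $\mathcal E$ is the largest guaranteed domain in the sense of Section 4. In particular, for square systems no choice of $a_k$ in (1.2) has a larger guaranteed radius than the choice in Proposition 3.8.

3. Theorem 4.2 shows that (3.10) cannot hold in all dimensions for any deterministic method when $p<q(\theta)$. In its examples, $N=\ln(c\kappa)/\ln(1/p)$ evaluations leave an error larger than $\sigma_n/\gamma$. The coefficient of $\ln\kappa$ in Corollary 3.7 therefore cannot be reduced below $1/\ln(1/q(\theta))$. Neither statement excludes faster convergence in a fixed dimension.

4. Theorem 3.6(i) needs no rank assumption. If $J_*$ has a nontrivial kernel, however, $\mathcal E$ has empty interior.

5. Unlike the method of [16], Algorithm 2.1 needs a valid Lipschitz constant. An overestimate shrinks the guaranteed ellipsoid in proportion. Our bounds count evaluations in exact arithmetic and do not count the work in (2.1) or in the singular value decompositions.

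6. We have not estimated $C(\theta,p)$, which may be large, and we report no numerical tests. The simpler iteration $x_{k+1}=T(x_k)$ may be preferable in practice. By (3.2), it too converges under Assumption 3.1, and q-quadratically when $J_*$ has full column rank, though with a weaker bound on the linear rate.

## 6. Conclusion

For equations whose Jacobian has a known Lipschitz constant, we have identified the largest orthogonally invariant domain from which convergence to a given zero can be guaranteed in terms of that constant and $J_*$. A Gauss–Newton-like method converges from all of it, q-quadratically when $J_*$ has full column rank. The same method achieves every linear rate above $q(\theta)$, which is the threshold for deterministic methods in unrestricted dimension. We leave open whether (3.10) can hold with $p=q(\theta)$, and whether the same threshold is sharp for square systems or for randomized methods.

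## References

[1] Amat S, Argyros IK, Magreñán ÁA. Local convergence of the Gauss–Newton method for injective-overdetermined systems. Journal of the Korean Mathematical Society 2014; 51: 955-970.

[2] Bakushinskii AB. The problem of the convergence of the iteratively regularized Gauss–Newton method. Computational Mathematics and Mathematical Physics 1992; 32: 1353-1359.

[3] Bank RE, Rose DJ. Global approximate Newton methods. Numerische Mathematik 1981; 37: 279-295.

[4] Burger M, Osher S. Convergence rates of convex variational regularization. Inverse Problems 2004; 20: 1411-1421.

[5] d'Aspremont A, Scieur D, Taylor A. Acceleration methods. Foundations and Trends in Optimization 2021; 5: 1-245.

[6] Davis D, Drusvyatskiy D, MacPhee KJ, Paquette C. Subgradient methods for sharp weakly convex functions. Journal of Optimization Theory and Applications 2018; 179: 962-982.

[7] Drori Y, Taylor A. On the oracle complexity of smooth strongly convex minimization. Journal of Complexity 2022; 68: 101590.

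[8] Engl HW, Kunisch K, Neubauer A. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. Inverse Problems 1989; 5: 523-540.

[9] Gonçalves MLN. Local convergence of the Gauss–Newton method for injective-overdetermined systems of equations under a majorant condition. Computers and Mathematics with Applications 2013; 66: 490-499.

[10] Nemirovsky AS, Yudin DB. Problem Complexity and Method Efficiency in Optimization. New York, NY, USA: Wiley, 1983.

[11] Nesterov Y. Introductory Lectures on Convex Optimization: A Basic Course. Boston, MA, USA: Kluwer, 2004.

[12] Nesterov Y. Modified Gauss–Newton scheme with worst case guarantees for global performance. Optimization Methods and Software 2007; 22: 469-483.

[13] Ramlau R. TIGRA—an iterative algorithm for regularizing nonlinear ill-posed problems. Inverse Problems 2003; 19: 433-465.

[14] Traub JF, Woźniakowski H. Convergence and complexity of Newton iteration for operator equations. Journal of the ACM 1979; 26: 250-258.

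[15] Van Scoy B, Freeman RA, Lynch KM. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Systems Letters 2018; 2: 49-54.

[16] Wang H, Wang Q. A new Gauss–Newton-like method for nonlinear equations. Turkish Journal of Mathematics 2021; 45: 264-280. doi: 10.3906/mat-1912-68

[17] Yudin N, Gasnikov A. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
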